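# Recursive density estimation at arbitrary spatial sites: a square-root law for memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, at a point, the marginal density of a random field observed along an arbitrary deterministic sequence of distinct sites of $\mathbb R^N$. The density is bounded and has known Hölder smoothness. The field has bounded pair densities and is pairwise strongly mixing at a polynomial rate with known exponent $\theta>N$. Let $R_n$ be the minimax mean square error when all the data are kept. We construct a recursive kernel estimator that stores $m$ one-bit flags and a fixed number of registers, and reads a table of random numbers. Its mean square error is $O(R_n+\sqrt{R_n/m})$, uniformly in the sites and in $n$. A lower bound for estimators with finite memory shows that the square-root term is unavoidable in the worst case over the sites. For separated sites, $\theta>2N$ and a twice continuously differentiable density, the same estimator has the exact asymptotic error found by Amiri, Dabo-Niang and Yahaya.

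## 1. Introduction

Spatial observations are often collected at unevenly spread locations, and the same area may be visited many times. A recursive estimator reads each observation once and then discards it. If it also forgets where the earlier observations were taken, it cannot tell a new piece of information from a redundant one. This paper determines how much has to be remembered.

Recursive kernel estimators go back to Wolverton and Wagner [14], and kernel density estimation on random fields to Tran [12]. Amiri, Dabo-Niang and Yahaya [2] combined the two. Their main theorem gives the exact asymptotic mean square error, of order $n^{-4/(4+d)}$, for a stationary $\mathbb R^d$-valued field with strong mixing exponent $\theta>4N$, observed at sites at mutual distance greater than one. El Machkouri and Reding [5] obtained the mean square error and asymptotic normality of a class of recursive estimators for lattice fields. For the non-recursive estimator on a lattice, El Machkouri [4] had proved asymptotic normality under a condition that amounts to $\theta>2N$ for polynomial rates. Lu and Tjøstheim [9] treat irregular sites with non-recursive estimators. We know of no earlier risk bound for a recursive density estimator that is valid for all configurations of sites.

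We remove the separation condition from the main theorem of [2], together with stationarity, and we require only pairwise mixing with $\theta>N$. The estimator has to be modified, since that of [2] can then be inconsistent. The modified estimator uses $m$ flags. Its error is at most a constant times $R_n+\sqrt{R_n/m}$, where $R_n$ is the minimax risk for the sites actually observed, and it keeps the exact constant of [2] in the setting of that paper. Thus one flag gives consistency on every unbounded sequence of sites, and about $1/R_n$ flags make recursion as accurate, up to a constant, as any method that keeps the data. We also prove that this trade-off is optimal in the worst case over the sites, for samples of sufficiently large polynomial size and memory at least logarithmic in $n$.

Several ingredients are borrowed. Limiting the weight of each cell of a grid is the cell declustering of Journel [7]. The form of our effective sample size is familiar from repeated measurements [15]. Random labels and bit maps are the tools of Flajolet and Martin [6] for counting distinct items, and the register $Z_n$ below is a Gaussian form of the second-moment sketch of [1]. The lower bound on memory adapts the conditioning and Hellinger arguments of Bar-Yossef, Jayram, Kumar and Sivakumar [3].

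Section 2 defines the estimator and Section 3 lists the assumptions. The results are stated in Section 4 and proved in Section 5.

## 2. The thinned recursive spatial kernel density estimate

We observe successively $X_{s_1},X_{s_2},\dots$, with values in $\mathbb R^d$ and common density $p$, and we estimate $p(x_0)$. All norms on $\mathbb R^N$ and $\mathbb R^d$ are maximum norms. The only standing condition on the sites is the following.

**H 2.1.** *The sites $s_1,s_2,\ldots\in\mathbb R^N$ are deterministic and distinct.*

They are not known to the estimator in advance. Fix a kernel $K$, a smoothness $\beta>0$ and an exponent $\theta>N$. Put
$$\gamma=\frac{2\beta}{2\beta+d},\qquad \eta_i=i^{-1/(2\beta+d)},\qquad \xi_i(h)=K\Big(\frac{X_{s_i}-x_0}{h}\Big).$$
The estimator studied in [2], with bandwidths $\eta_i$, is
$$p_n(x_0)=\sum_{i\le n}\xi_i(\eta_i)\Big/\sum_{i\le n}\eta_i^d .$$

For integers $k\ge0$, let
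$$h_k=2^{-k/(2\beta)},\qquad b_k=\lceil h_k^{-d}\rceil,\qquad \rho_k=2^{\lfloor dk/(\beta\theta)\rfloor}.$$
Then $1\le b_kh_k^d\le2$ and $\rho_k\le h_k^{-2d/\theta}<2\rho_k$. Let $\mathcal Q_k$ be the grid of cubes $\rho_k(z+[0,1)^N)$, $z\in\mathbb Z^N$. These grids are nested.

**Thinning.** Choose $m\in\{1,2,\dots,\infty\}$ and set $m_k=\min(m,2^k)$. The sites are processed in *stages* $k=0,1,\dots$, each divided into *rounds*. Stage $k$ runs as follows.

1. At the beginning of a round, flags $1,\dots,m_k$ are raised, and every cube of $\mathcal Q_k$ receives a new independent label, uniform on $\{1,\dots,2^k\}$.
2. The site $s_i$ is *accepted* if the label of its cube is the number of a raised flag. That flag is then lowered if $U_i\le1/b_k$, where the $U_i$ are independent and uniform on $[0,1]$.
3. The stage, and with it the current round, ends once $2^kb_k$ sites have been accepted in the stage. Otherwise the round ends once $\lceil m_k/2\rceil$ flags have been lowered.

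Start from $S_0=0$ and $\tilde p_0=0$. A rejected site changes neither quantity. If $s_n$ is accepted in stage $k$, set
$$S_n=S_{n-1}+h_k^d,\qquad \tilde p_n(x_0)=\frac{S_{n-1}}{S_n}\,\tilde p_{n-1}(x_0)+\frac{\xi_n(h_k)}{S_n}. \tag{1}$$
This is the recursion of [2], run on the accepted sites.

Let $\kappa_n$ be the number of stages completed after $n$ sites. The first site completes stage $0$, so $\kappa_n\ge1$. A completed stage $k$ adds at least $2^k$ to $S_n$ and uses at least $2^{k/\gamma}$ sites. Hence
$$2^{\kappa_n-1}\le\min(S_n,n^\gamma). \tag{2}$$

**Switching.** Thinning is wasteful when the sites are well spread, and one further register detects this case. Let $k(i)=\lfloor\gamma\log_2i\rfloor$, and let $Q(i)$ be the cube of $\mathcal Q_{k(i)}$ containing $s_i$. With independent standard complex normal variables $G_{k,Q}$, put
$$Z_n=\sum_{i\le n}2^{-k(i)/4}h_{k(i)}^d\,G_{k(i),Q(i)},\qquad 
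\hat p_n(x_0)=\begin{cases}p_n(x_0)&\text{if } n^{-3\gamma/2}|Z_n|^2\le2^{-\kappa_n},\\ \tilde p_n(x_0)&\text{otherwise.}\end{cases} \tag{3}$$

The labels, the $U_i$ and the $G_{k,Q}$ are mutually independent and independent of the field. They form a read-only random table, drawn without knowledge of the sites. The table is not counted as memory, in either the upper or the lower bounds, and mean square errors are averaged over it. No past site or observation is stored, and the same flags serve for all points $x_0$.

## 3. General assumptions

Fix $L>0$.

**H 3.1.** *$K$ is bounded and measurable, $\int K=1$, $\int(1+\|u\|^\beta)|K(u)|\,du<\infty$, and $\int u^aK(u)\,du=0$ for all multi-indices with $1\le|a|<\beta$.*

**H 3.2.** *All the $X_s$ have the same density $p\le L$. There is a polynomial $P$ of degree less than $\beta$ such that $|p(x_0+u)-P(u)|\le L\|u\|^\beta$ for all $u$.*

**H 3.3.** *For distinct sites $s,s'$ and Borel sets $E,E'$ of Lebesgue measures $|E|,|E'|$,*
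$$\big|\mathbb P(X_s\in E,X_{s'}\in E')-\mathbb P(X_s\in E)\mathbb P(X_{s'}\in E')\big|\le L\min\big(|E||E'|,\ \|s-s'\|^{-\theta}\big).$$

Let $\mathcal F$ be the class of fields satisfying H 3.2 and H 3.3. The first bound in H 3.3 is the condition on pair densities used in [2]. The second is strong mixing between single sites. The assumptions of [2] imply H 3.1–3.3 with $\beta=2$ and some $L$. The estimators do not use $L$. Below, $c$ and $C$ denote positive constants depending only on $N,d,\beta,\theta,L,K$.

For a finite set $I$ of indices, let $n_Q(I)$ be the number of $i\in I$ with $s_i\in Q$, and put
$$c_k(I)=\sum_{Q\in\mathcal Q_k}\min\Big(1,\frac{n_Q(I)}{b_k}\Big),\qquad c_k(n)=c_k(\{1,\dots,n\}).$$
This quantity is monotone and subadditive in $I$, and nonincreasing in $k$. The *effective size* of the first $n$ sites is
$$\nu_n=\max\{2^k:\ c_k(n)\ge2^k\}.$$
Since $c_0(n)\ge1$ and $c_k(n)\le nh_k^d$, we have $1\le\nu_n\le n^\gamma$.

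Each occupied cube contributes between $1/b_k$ and $1$ to $c_k(n)$. Therefore $\nu_n\to\infty$ if and only if the sequence of sites is unbounded.

## 4. Consistency and optimality results

Write
$$r_n=\frac1{\nu_n}+\frac1{\sqrt{m\nu_n}} .$$

**Theorem 1.** *Assume H 2.1 and H 3.1–3.3, with $\theta>N$.*

*(i) For every sequence of sites, every $m$ and every $n\ge1$,*
$$\mathbb E\big(\tilde p_n(x_0)-p(x_0)\big)^2\le Cr_n,\qquad \mathbb E\big(\hat p_n(x_0)-p(x_0)\big)^2\le Cr_n. \tag{4}$$

*(ii) Let $\beta=2$ and let $p$ be twice continuously differentiable. Let $a_n$ be the largest number of the sites $s_1,\dots,s_n$ in a cube of side $\eta_n^{-2d/\theta}$, and suppose that $a_n\eta_n^d\to0$. Then, for every $m$,*
$$n^{\frac4{4+d}}\,\mathbb E\big(\hat p_n(x_0)-p(x_0)\big)^2\to\Big(\int K(u)\sum_{j,l}u_ju_l\frac{\partial^2p(x_0)}{\partial x_j\partial x_l}\,du\Big)^2+\frac4{4+d}\,p(x_0)\int K^2 . \tag{5}$$

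If the distances between sites are bounded away from zero, then $a_n=O(\eta_n^{-2dN/\theta})$, so (ii) applies when $\theta>2N$. The limit (5) is that of [2, Theorem 1]. The exponent $2N$ is the one known on lattices from [4]. What is new is that a single recursive estimator satisfies both (5) and the bound (4) for all sites.

The next statement identifies the first term of $r_n$. Let $R_n=\inf_T\sup_{\mathcal F}\mathbb E(T-p(x_0))^2$, where $T$ ranges over all estimators, possibly randomized, that know $s_1,\dots,s_n$ and all $n$ observations.

**Proposition 1.** *Under H 2.1 and H 3.1, $c/\nu_n\le R_n\le C/\nu_n$ for every $n$.*

Thus $r_n$ is of order $R_n+\sqrt{R_n/m}$. On bounded sequences of sites no estimator is uniformly consistent, in line with the infill results of Lahiri [8]. On all other sequences, one flag suffices.

**Example.** Let $\theta\ge2N$. Put the odd-numbered sites in $[0,1)^N$ and the even-numbered ones at distinct nonzero integer points. A cube of $\mathcal Q_k$ contains at most $\rho_k^N\le b_k$ even-numbered sites, so $c_k(n)\ge\lfloor n/2\rfloor/b_k$ and $\nu_n$ is of order $n^\gamma$. The error of $\hat p_n$ is $O(n^{-\gamma/2})$ for $m=1$ and $O(n^{-\gamma})$ for $m=\infty$. The variance of $p_n$ need not tend to zero (see Section 5.2).

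We turn to the second term of $r_n$. A *$B$-bit estimator* based on $n$ observations has the form
$$\sigma_i=F_i(\sigma_{i-1},s_i,X_{s_i},\mathsf U)\in\{0,1\}^B,\qquad T=F(\sigma_n,\mathsf U).$$
Here $\sigma_0$ is fixed and $\mathsf U$ is any random table independent of the field. The measurable maps $F_i,F$ and the law of $\mathsf U$ may depend on $n$, but not on the sequence of sites.

**Theorem 2.** *Let $V$ be a power of two, $1\le B\le V$ and $n\ge V^2\lceil V^{d/(2\beta)}\rceil$.*

*(i) For every $B$-bit estimator $T$, there are $n$ distinct sites with $\nu_n\ge V$ and a field in $\mathcal F$ such that*
$$\mathbb E(T-p(x_0))^2\ge \frac{c}{\sqrt{BV}} .$$
*The field can be taken strictly stationary, with a finite range of dependence.*

*(ii) If also $B\ge C\log(2n)$ and H 3.1 holds, a rounded version of $\tilde p_n(x_0)$ is a $B$-bit estimator whose mean square error is at most $C/\sqrt{BV}$, for all $n$ distinct sites with $\nu_n\ge V$ and all fields in $\mathcal F$.*

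For these sites the risk with all the data is $O(1/V)$. Attaining it on all of them therefore requires a number of bits proportional to $V$. Part (i) is a worst-case statement: by (5), well-spread sites need only one flag besides the registers.

The thinned estimator also converges almost surely.

**Theorem 3.** *Assume H 2.1 and H 3.1–3.3, with $\theta>N$. For every unbounded sequence of sites and every $m$,*
$$|\tilde p_n(x_0)-p(x_0)|=O\big(\sqrt{r_n}\,\log^2\nu_n\big)\quad\text{a.s.}$$

On rectangular lattices, and under its stronger assumptions, [2, Theorem 2] states a faster rate. Theorem 3 widens the scope of that result but does not sharpen it.

## 5. Proofs

### 5.1. Theorem 1

By H 3.1 and H 3.2,
$$|\mathbb E\xi_i(h)-h^dp(x_0)|\le Ch^{d+\beta},\qquad \operatorname{Var}\xi_i(h)\le Ch^d. \tag{6}$$
Integrating H 3.3 over the level sets of the positive and negative parts of $K$ gives, for $i\ne j$,
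$$|\operatorname{Cov}(\xi_i(h),\xi_j(h'))|\le C\min\big((hh')^d,\|s_i-s_j\|^{-\theta}\big). \tag{7}$$
Put
$$T_k(I)=h_k^{2d}\sum_{Q\in\mathcal Q_k}n_Q(I)^2,\qquad W_k(I)=h_k^d\operatorname{Card}(I)+T_k(I).$$

**Lemma 1.** *If $I$ and the numbers $0<u_i\le h_k$ are deterministic, then $\operatorname{Var}\sum_{i\in I}\xi_i(u_i)\le CW_k(I)$.*

*Proof.* The diagonal terms are covered by (6). Two sites whose cubes differ by the translation $\rho_kz$ are at distance at least $\rho_k(\|z\|-1)$. By (7), the corresponding covariance is at most $Ch_k^{2d}(1+\|z\|)^{-\theta}$ in absolute value. Use $2n_Qn_{Q'}\le n_Q^2+n_{Q'}^2$ and sum over $z\in\mathbb Z^N$, which is possible since $\theta>N$. □

The next two lemmas involve only the random table. The procedure is stopped after $n$ sites, and in the proofs we write $M=2^k$, $\mu=m_k$ and $b=b_k$. The first lemma shows that the accepted sites are well spread.

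**Lemma 2.** *Let $\mathcal A_k$ be the set of indices accepted in stage $k$. Then $\|W_k(\mathcal A_k)\|_{L^2}\le C2^k$.*

*Proof.* Condition on the history up to and including an index $i\in\mathcal A_k$, and let $Q$ be the cube of $s_i$. Each later acceptance lowers a flag with conditional probability $1/b$. The expected number of later lowerings in the stage is therefore at most $M$.

Every later round of the stage, except the last, contains at least $\mu/2$ lowerings. So the expected number of later rounds is at most $1+2M/\mu$. In each of them, $Q$ receives a label at most $\mu$ with conditional probability $\mu/M$. In any round, including the current one, the sites of $Q$ lower at most one flag. Hence the expected number of later lowerings caused by sites of $Q$ is at most
$$1+\frac\mu M\Big(1+\frac{2M}\mu\Big)\le4 .$$
The expected number of later acceptances in $Q$ is $b$ times this number, so at most $4b$.

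Write $N_Q=n_Q(\mathcal A_k)$, so that $\sum_QN_Q\le Mb$. Applying the last bound once, and then twice, gives
$$\mathbb E\sum_Q\binom{N_Q}2\le4Mb^2,\qquad \mathbb E\sum_Q\binom{N_Q}3\le16Mb^3.$$
Since $x^3=x+6\binom x2+6\binom x3$, we get $\mathbb E\sum N_Q^3\le121Mb^3$. By the Cauchy–Schwarz inequality, $(\sum N_Q^2)^2\le Mb\sum N_Q^3$. Thus $\|\sum N_Q^2\|_{L^2}\le11Mb^2$, and $bh_k^d\le2$ finishes the proof. □

The second lemma shows that the stages do not last too long. Let $I_{k,t}$ be the set of all indices, accepted or not, in round $t$ of stage $k$. It is empty if that round is not reached. Put
$$\Sigma_k=\sum_{j\le k}\sum_{t\ge1}c_j(I_{j,t}),\qquad D_k=\frac{4^k}{m_k}=\max\Big(2^k,\frac{4^k}m\Big).$$

**Lemma 3.** *We have $\|\Sigma_k\|_{L^4}\le CD_k$, and $c_k(n)\le\Sigma_k$ on $\{\kappa_n\le k\}$.*

*Proof.* If $\kappa_n\le k$, the rounds of stages $0,\dots,k$ cover $\{1,\dots,n\}$. Subadditivity and monotonicity in $k$ give the second claim.

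For the first, condition on the past at the beginning of round $t$ of stage $k$. Given $x>0$, let $J$ be the shortest interval of indices starting there with $c_k(J)\ge x$. If there is none, then $c_k(I_{k,t})<x$. Otherwise $c_k(J)\le x+1$. So $c_k(I_{k,t})>x+1$ implies that the round continues beyond $J$, with more than $\mu/2$ flags still raised.

A given flag can remain raised only if no $i\in J$ has both its label and $U_i\le1/b$. This has probability
$$\prod_Q\Big(1-\frac{1-(1-1/b)^{n_Q(J)}}M\Big)\le\exp\Big(-\frac{c_k(J)}{2M}\Big).$$
By Markov's inequality, the conditional probability of $c_k(I_{k,t})>x+1$ is at most $2\exp(-x/(2M))$. Consequently,
$$\mathbb E\,c_k(I_{k,t})^4\le CM^4\,\mathbb P(I_{k,t}\neq\emptyset).$$

Reaching round $t$ requires at least $(t-1)\mu/2$ lowerings. The number of lowerings in the stage is stochastically dominated by a binomial variable $Y$ with parameters $Mb$ and $1/b$, and $\mathbb E\exp(Y/M)\le e^2$. Hence $\mathbb P(I_{k,t}\ne\emptyset)\le e^2\exp(-(t-1)\mu/(2M))$.

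Minkowski's inequality now gives $\|\sum_tc_k(I_{k,t})\|_{L^4}\le CM^2/\mu=CD_k$. Sum over the stages, using $D_{j+1}\ge2D_j$. □

**The estimator $\tilde p_n$.** Condition on the table. By (6), stage $j$ contributes at most $C2^jb_jh_j^{d+\beta}\le C2^{j/2}$ to the bias of $S_n\tilde p_n(x_0)$. Lemma 1, Minkowski's inequality and (2) give
$$\mathbb E\big[(\tilde p_n(x_0)-p(x_0))^2\mid\text{table}\big]\le C2^{-\kappa_n}\Gamma_{\kappa_n},\qquad \Gamma_k=1+2^{-k}\Big(\sum_{j\le k}W_j(\mathcal A_j)^{1/2}\Big)^2. \tag{8}$$
By Lemma 2 and Minkowski's inequality in $L^4$, $\|\Gamma_k\|_{L^2}\le C$.

Let $k_*$ be the largest integer with $2^{k_*}\le\min(\nu_n,\sqrt{m\nu_n})$. For $k\le k_*$ we have
$$c_k(n)\ge\nu_n\ge D_{k_*}\ge2^{k_*-k}D_k .$$
Lemma 3 then gives $\mathbb P(\kappa_n\le k)\le C16^{k-k_*}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[2^{-\kappa_n}\Gamma_{\kappa_n}\big]\le C\sum_k2^{-k}\,\mathbb P(\kappa_n=k)^{1/2}\le C\sum_{k\le k_*}2^{-k}4^{k-k_*}+C\sum_{k>k_*}2^{-k}\le Cr_n. \tag{9}$$
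This proves the first bound in (4).

**The estimator $\hat p_n$.** Let $J_k=\{i\le n:k(i)=k\}$ and
$$v_n=n^{-3\gamma/2}\sum_{k\le k(n)}2^{-k/2}T_k(J_k).$$
On $J_k$ we have $h_{k+1}<\eta_i\le h_k$, and $h_k^d\operatorname{Card}(J_k)\le C2^k$. Lemma 1 and the Minkowski and Cauchy–Schwarz inequalities yield
$$\operatorname{Var}\sum_{i\le n}\xi_i(\eta_i)\le C\Big(\sum_{k\le k(n)}\big(2^{k/2}+T_k(J_k)^{1/2}\big)\Big)^2\le C(n^\gamma+n^{2\gamma}v_n). \tag{10}$$
Also $\sum_{i\le n}\eta_i^d\ge n^\gamma$ and $\sum_{i\le n}\eta_i^{d+\beta}\le Cn^{\gamma/2}$. So $p_n(x_0)$ has mean square error at most $C(n^{-\gamma}+v_n)$.

Let $\Omega_n$ be the event that (3) selects $p_n$. It is independent of the field. The variable $n^{-3\gamma/2}|Z_n|^2$ is exponential with mean $v_n$ and is independent of the thinning. Thus
$$\mathbb P(\Omega_n^c\mid\text{thinning})=\exp(-2^{-\kappa_n}/v_n). \tag{11}$$
By (9), $\mathbb P(\Omega_n)\le\mathbb E2^{-\kappa_n}/v_n\le Cr_n/v_n$. The contribution of $\Omega_n$ to the error of $\hat p_n$ is therefore at most $C(n^{-\gamma}+r_n)\le Cr_n$. The contribution of $\Omega_n^c$ is at most the error of $\tilde p_n$. This proves (i).

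**The exact constant.** Under the assumptions of (ii), $\varepsilon_k=\max\{a_i\eta_i^d:k(i)=k\}$ tends to zero. If $i$ is the last element of $J_k$, then $\rho_k\le\eta_i^{-2d/\theta}$, so $n_Q(J_k)\le a_i$. It follows that $T_k(J_k)\le C2^k\varepsilon_k$ and $v_n=o(n^{-\gamma})$.

By (2) and (11), $\mathbb P(\Omega_n)\to1$. By (8), the contribution of $\Omega_n^c$ to the error is at most
$$C\sum_{2^k\le2n^\gamma}2^{-k}\exp(-2^{-k}/v_n)\le Cv_n^2\sum_{2^k\le2n^\gamma}2^k=o(n^{-\gamma}).$$
It remains to prove (5) for $p_n$.

Let $\mathcal B$ be the integral that is squared in (5). Taylor's formula and dominated convergence, with the domination supplied by H 3.2, give
$$\mathbb E\xi_i(h)-h^dp(x_0)=h^{d+2}\big(\mathcal B/2+o(1)\big),\qquad \operatorname{Var}\xi_i(h)=h^d\Big(p(x_0)\int K^2+o(1)\Big)$$
as $h\to0$. Since $\sum_{i\le n}\eta_i^d\sim n^\gamma/\gamma$ and $\sum_{i\le n}\eta_i^{d+2}\sim2n^{\gamma/2}/\gamma$, the bias of $p_n(x_0)$ is $(\mathcal B+o(1))n^{-\gamma/2}$.

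Fix $\epsilon\in(0,1)$. By (10), the sum of the $\xi_i(\eta_i)$ over $i\le\epsilon n$ has variance at most $C(\epsilon n)^\gamma$ for large $n$. For the indices in $(\epsilon n,n]$, apply (7) on a grid of side $\eta_n^{-2d/\theta}$. Their off-diagonal covariances sum to $O(n\eta_n^{2d}a_n)=o(n^\gamma)$. Their variances sum to
$$\gamma^{-1}(1-\epsilon^\gamma)\,n^\gamma\,p(x_0)\int K^2+o(n^\gamma).$$
Use Minkowski's inequality, let $n\to\infty$ and then let $\epsilon\to0$. We obtain $n^\gamma\operatorname{Var}p_n(x_0)\to\gamma p(x_0)\int K^2$, and (5) follows. □

### 5.2. Proposition 1

The upper bound is Theorem 1 with $m=\infty$.

For probability measures $P,P'$, put
$$d_H^2(P,P')=\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2,\qquad \Delta(P,P')=\int\frac{(dP-dP')^2}{dP+dP'},$$
so that $d_H^2\le\Delta\le2d_H^2$. We use the following standard facts [13, Chapter 2]: $d_H^2$ is jointly convex and subadditive over products, $d_H^2\le\mathrm{KL}\le\chi^2$, and if $\mathrm{KL}(P,P')\le1/2$, then the two error probabilities of any test between $P$ and $P'$ sum to at least $1/2$.

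For mixtures $P_t=\frac{1+t}2P_++\frac{1-t}2P_-$, a direct computation of $\chi^2$ gives
$$\mathrm{KL}(P_t,P_0)\le\tfrac12t^2\Delta(P_+,P_-). \tag{12}$$

Let $p_*$ be a normal density centred at $x_0$, with variance so large that H 3.2 holds with $L/2$. Let $\psi$ be smooth and supported in $[-\frac12,\frac12]^d$, with $|\psi|\le1$, $\psi(0)=1$ and $\int\psi=0$. For $0<h\le1$ and $|y|\le1$, set
$$f_y(x)=p_*(x)+ay\,\psi\big((x-x_0)/h\big).$$
For a small constant $0<a\le\sqrt L$, these are densities, $f_t$ satisfies H 3.2 when $|t|\le h^\beta$, and $d_H^2(f_1,f_{-1})\le Ch^d$.

Let $(Y_s)$ be a field of signs with mean $t$. Given $Y$, let the $X_s$ be independent with densities $f_{Y_s}$. Their marginal density is $f_t$, and the left side of H 3.3 is at most
$$a^2\,|\operatorname{Cov}(Y_s,Y_{s'})|\,\min(|E||E'|,h^{2d}).$$
Hence
$$X\in\mathcal F\quad\text{if }|t|\le h^\beta\text{ and }\operatorname{Cov}(Y_s,Y_{s'})=0\text{ for }\|s-s'\|\ge h^{-2d/\theta}. \tag{13}$$

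Take $2^k=2\nu_n$ and $h=h_k$, so that $c_k(n)<2^k$. Let $Y$ be constant on each cube of $\mathcal Q_k$, with independent values on different cubes. Apply (12) to each cube. The divergence between the laws of the sample for the means $t$ and $0$ is at most
$$t^2\sum_Q\min\big(2,\,Ch_k^d\,n_Q(\{1,\dots,n\})\big)\le Ct^22^k .$$
This is at most $1/2$ for $t=c2^{-k/2}\le h_k^\beta$. The two values of $p(x_0)$ differ by $at$. Every estimator therefore errs by at least $at/2$, with probability at least $1/4$, under one of the two laws. □

For the Example, take this field with $k=0$ and $t=0$. Then $\mathbb E(p_n(x_0)\mid Y)$ is an affine function of independent signs, and the coefficient of the sign on $[0,1)^N$ tends to $a/2$. So $\liminf\operatorname{Var}p_n(x_0)\ge a^2/4$.

### 5.3. Theorem 2

We hide each visit to a new location among many visits to old ones. The next lemma says that a small memory barely notices the new location.

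Let $\pi$ be a probability on a finite set of *items*. A *catalogue* $\mathsf D=(\mathsf D_1,\dots,\mathsf D_w)$ consists of $w$ unordered pairs, formed from $2w$ independent draws from $\pi$. A *plain block* $\mathsf Z=(\mathsf Z_1,\dots,\mathsf Z_w)$ is obtained by picking one of the two entries of each pair by a fair coin. A *$\pi'$-block* is a plain block in which the entry at one uniformly chosen position is replaced by an independent draw from $\pi'$.

**Lemma 4.** *Let $A\in\{0,1\}^B$ be generated from $\mathsf D$ by a Markov kernel, independently of the block given $\mathsf D$. Let $A'\in\{0,1\}^B$ be generated from $(A,\mathsf Z)$ by a Markov kernel. Let $P$ and $P'$ be the laws of $(\mathsf D,A,A')$ for a plain block and for a $\pi'$-block, where $\pi'\le4\pi$. Then $\Delta(P,P')\le CB/w$.*

*Proof.* *Step 1: replacing the catalogue by a short message.* Assume that $\Delta=\Delta(P,P')>0$. Let $g=(dP'-dP)/(dP'+dP)$, with $g=0$ where both laws vanish. Let $R$ be an integer nearest to $g/\sqrt\Delta$, and put $\Pi=(A,A',R)$.

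Denote by $\bar g$ the conditional mean of $g$ given $\Pi$ under $(P+P')/2$. The laws of $\Pi$ satisfy
$$\Delta(P_\Pi,P'_\Pi)=\int\bar g^2\,d(P+P')\ge\Delta-\int(g-\sqrt\Delta\,R)^2\,d(P+P')\ge\Delta/2. \tag{14}$$
Also $\mathbb E_P|R|\le2\mathbb E_P|g|/\sqrt\Delta\le2$. Comparison with the distribution $2^{-|j|}/3$ on $\mathbb Z$ bounds the entropy of $R$ under $P$ by $\log12$. So the entropy of $\Pi$ under $P$ is at most $(2B+4)\log2$.

*Step 2: one position at a time.* The two kernels define a law of $\Pi$ for every value of $(\mathsf D,\mathsf Z)$. Since $R$ is a function of $(\mathsf D,A,A')$, the probability of each value of $\Pi$ is a function of $\mathsf D$ times a function of $\mathsf Z$.

Consider a plain block. Following [3], let $\omega_j$ record an independent fair coin together with $\mathsf D_j$ or $\mathsf Z_j$, according to that coin. Given $\omega=(\omega_j)$, the pairs $(\mathsf D_j,\mathsf Z_j)$ are independent. The conditional mutual informations $\iota_j=I(\mathsf D_j,\mathsf Z_j;\Pi\mid\omega)$ therefore sum to at most the entropy of $\Pi$:
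$$\sum_j\iota_j\le(2B+4)\log2. \tag{15}$$

Fix $j$ and $\omega_{-j}=(\omega_l)_{l\ne j}$. Let $\mathcal L(x,z)$ be the law of $\Pi$ when $\mathsf D_j=x$, $\mathsf Z_j=z$, and the other positions are drawn given $\omega_{-j}$. In each other position, one of $\mathsf D_l,\mathsf Z_l$ is fixed. So the remaining parts of $\mathsf D$ and $\mathsf Z$ are independent, and $\mathcal L(x,z)=u_xv_z$ for nonnegative functions $u_x,v_z$ on the range of $\Pi$.

Multiply $u_x+u_{x'}\ge2\sqrt{u_xu_{x'}}$ by $\sqrt{v_zv_{z'}}$ and sum over this range. This gives the inequality of [3],
$$d_H^2\big(\mathcal L(x,z),\mathcal L(x,z')\big)+d_H^2\big(\mathcal L(x',z),\mathcal L(x',z')\big)\le2\,d_H^2\big(\mathcal L(x,z),\mathcal L(x',z')\big). \tag{16}$$

*Step 3: inserting a new item.* Let $z_1,z_2,z_3$ be independent with law $\pi$, and put $x=\{z_1,z_2\}$ and $x'=\{z_1,z_3\}$. Each of $(x,z_1)$, $(x',z_1)$ and $(x',z_3)$ has the law of $(\mathsf D_j,\mathsf Z_j)$. Write $\mathcal L(x,\cdot)$ and $\mathcal L(\cdot,z)$ for the laws of $\Pi$ given $\omega_{-j}$ and, respectively, $\mathsf D_j=x$ or $\mathsf Z_j=z$. Since $d_H^2\le\mathrm{KL}$,
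$$\mathbb E\,d_H^2\big(\mathcal L(x,z_1),\mathcal L(x,\cdot)\big)+\mathbb E\,d_H^2\big(\mathcal L(x,z_1),\mathcal L(\cdot,z_1)\big)\le2\iota_j,$$
where the expectations include $\omega_{-j}$. Apply the triangle inequality along
$$\mathcal L(x,z_1),\quad\mathcal L(\cdot,z_1),\quad\mathcal L(x',z_1),\quad\mathcal L(x',\cdot),\quad\mathcal L(x',z_3).$$
We get $\mathbb E\,d_H^2(\mathcal L(x,z_1),\mathcal L(x',z_3))\le16\iota_j$. By (16),
$$\mathbb E\,d_H^2\big(\mathcal L(x,z_1),\mathcal L(x,z_3)\big)\le32\iota_j .$$
If $z_3$ has law $\pi'$ instead, the bound becomes $128\iota_j$.

Averaged over $j$, $\omega_{-j}$ and the items, the two laws in the last display become $P_\Pi$ and $P'_\Pi$. Convexity and (15) give $d_H^2(P_\Pi,P_\Pi')\le CB/w$, and (14) concludes. □

**Proof of (i).** Write $V=2^k$, and put
$$w=\lceil\sqrt{BV}\rceil\le V,\qquad\Lambda=144V^2,\qquad\delta=1/(96V).$$
We use the densities $f_y$ of Section 5.2 with $h=1$, and a parameter $0\le t\le1/2$.

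*An auxiliary experiment.* An item is a pair $(\ell,y)$. Under $\pi_t$, the location $\ell$ is uniform on $\{1,\dots,\Lambda\}$, and $y$ is an independent sign with mean $t$. Draw one catalogue from $\pi_t$, and then $V$ conditionally independent $\pi_t$-blocks.

Read the $Vw$ entries of the blocks in order. An entry $(\ell,y)$ produces $b_k$ consecutive sites
$$s_i=(2\rho_k\ell+\delta i/n,\,0,\dots,0),$$
with independent observations of density $f_y$. The last entry also produces the remaining $n-Vwb_k\ge0$ sites. All the sites are distinct.

Fix the table $\mathsf U$, and let $A_v$ be the state of the estimator after block $v$. Given $\mathsf D$, the sequence $(A_v)$ is a Markov chain. Each transition is a mixture, with weights $(1\pm t)/2$, of two transitions that do not depend on $t$, one for each sign of the new item.

Let $P_\pm$ be the corresponding laws of $(\mathsf D,A_{v-1},A_v)$, where $(\mathsf D,A_{v-1})$ has its law under the parameter $t$. Since $\pi_t(\cdot\mid y=\pm1)\le4\pi_t$, Lemma 4 compares each of them with the same plain-block law. The triangle inequality for $d_H$ then gives $\Delta(P_+,P_-)\le CB/w$.

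The catalogue contributes at most $2wt^2$ to the Kullback–Leibler divergence. By the chain rule and (12), the divergence between the laws of $(\mathsf D,A_1,\dots,A_V)$ for the parameters $t$ and $0$ is at most
$$2wt^2+Ct^2VB/w\le Ct^2w .$$
Choose $t=cw^{-1/2}$ so that this is at most $1/2$, and average the testing bound over $\mathsf U$. For one $\tau\in\{0,t\}$, the auxiliary experiment satisfies
$$\mathbb P_\tau\big(|T-f_\tau(x_0)|\ge at/2\big)\ge1/4. \tag{17}$$

*A stationary field.* Take a Poisson process on $\mathbb R^N$ with intensity $\log(2/(1+\tau))<1$. Let $Y_s=1$ if it has no point in $s+[0,1)^N$, and $Y_s=-1$ otherwise. Then $\mathbb EY_s=\tau$. The associated field $X$ is strictly stationary, has range of dependence one, and belongs to $\mathcal F$ by (13).

Observe $X$ at the random sites constructed above, drawn independently of $X$. The $2w+V\le3V$ drawn locations are distinct except with probability at most $9V^2/\Lambda=1/16$. When they are distinct, the values of $Y$ at the points $(2\rho_k\ell,0,\dots,0)$ are independent.

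Moreover, $Y$ is constant on the segment of length $\delta$ starting at such a point, unless a Poisson point falls in a set of volume $2\delta$. This fails for some segment with probability at most $6V\delta=1/16$. So the two experiments can be coupled to agree, with distinct locations, with probability at least $7/8$.

By (17) and averaging over the sites, there is a deterministic sequence, arising from distinct locations, for which
$$\mathbb P\big(|T-p(x_0)|\ge at/2\big)\ge1/8 .$$
The $V$ new items place at least $b_k$ sites in each of $V$ different cubes of $\mathcal Q_k$. Hence $c_k(n)\ge V$ and $\nu_n\ge V$. The mean square error is at least $a^2t^2/32\ge c/\sqrt{BV}$.

**Proof of (ii).** Take $m=\lfloor B/2\rfloor$ and store the numerator $S_n\tilde p_n(x_0)$. Round each of its terms from stage $k$ to a multiple of $2^{-qk}$, where $q=\lceil(d+\beta)/(2\beta)\rceil$. The error per term is at most $h_k^{d+\beta}$, which is the order of the bias in (6). So (8) and (9) remain valid.

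By (2), the numerator needs at most $C\log(2n)$ bits. The same is true of the stage number, the round number and the number of acceptances in the current stage, which together determine $S_n$. The whole state thus takes at most $m+C\log(2n)\le B$ bits, provided the constant in (ii) is large enough. Finally, $r_n\le C/\sqrt{BV}$ because $\nu_n\ge V\ge B$. □

### 5.4. Theorem 3

We use Serfling's form of the Rademacher–Menshov inequality [11, Theorem A]; see also [10]. Suppose that the sum of $l$ random variables over any interval $I$ of indices has second moment at most $g(I)$, where $g$ is superadditive over adjacent intervals. Then the largest absolute partial sum has second moment at most $(\log_22l)^2g(\{1,\dots,l\})$.

By monotone convergence, the moment bounds of Lemmas 2 and 3 hold for the infinite sequence of sites. Let $\Xi_k$ be the largest absolute partial sum of the centred terms $\xi_i(h_k)-\mathbb E\xi_i(h_k)$, $i\in\mathcal A_k$. The function $W_k$ is superadditive, and $\operatorname{Card}(\mathcal A_k)\le2^kb_k$. Conditioning on the table and using Lemmas 1 and 2, we obtain
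$$\mathbb E\,\Xi_k^2\le C(k+1)^22^k .$$
By the Borel–Cantelli lemma, almost surely,
$$\Xi_k\le2^{k/2}k^{7/4}\quad\text{and}\quad\Sigma_k\le k^{1/2}D_k\qquad\text{for all large }k .$$

Each $\Sigma_k$ is almost surely finite, while $c_k(n)\to\infty$. So $\kappa_n\to\infty$ by Lemma 3. Write $k=\kappa_n$. The bias bound used for (8), together with (2), gives
$$|\tilde p_n(x_0)-p(x_0)|=O(2^{-k/2}k^{7/4}).$$
If $2^k>\nu_n$, this is $O(\nu_n^{-1/2}\log^{7/4}\nu_n)$. If $2^k\le\nu_n$, then for large $n$ we have $\nu_n\le c_k(n)\le k^{1/2}D_k$, which implies $2^{-k}\le k^{1/2}r_n$. The error is then $O(\sqrt{r_n}\,k^2)$ with $k\le\log_2\nu_n$. In both cases the theorem follows. □
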